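\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\GC}{[\mathbf{GC}]}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Fbf}{\mathbf{F}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\mbf}{\mathbf{m}}
\newcommand{\zbf}{\mathbf{z}}

\begin{document}

\title{First Moments Show that GradCAM\\ Sees through Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
GradCAM explains the prediction of a convolutional network by giving a score to each location of the image.
Taimeskhanov, Sicre and Garreau proved a lower bound on the expected score of a masked network at initialization, which holds even at locations that the network ignores.
Their proof relies on a fourth moment and a concentration inequality.
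In this paper, we give a proof that needs neither.
It applies the Cauchy--Schwarz inequality to the active filters only, and takes expectations term by term.
The resulting bound has a better constant than the original one, and is informative for any number of filters, where the original requires more than $20$.
\end{abstract}

\section{Introduction}

Image classifiers are hard to inspect, and their decisions are often explained after the fact by a saliency map.
For convolutional neural networks (CNNs), a common way to build such a map is to combine the activation maps of the filters, following CAM~\cite{zhou} and GradCAM~\cite{selvaraju}.
Someone who looks at the result will naturally assume that the bright regions mattered for the prediction.

Taimeskhanov, Sicre and Garreau~\cite{tsg} showed that this assumption can fail.
They disconnect the lower half of the activation maps from the output of a small CNN, and draw the other parameters at random.
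Their main theorem gives an explicit lower bound on the expected GradCAM score of a location, and this bound is the same on both sides of the wall.
Its proof reduces the problem to the expected Euclidean norm of the vector of activations at that location, and then shows that the squared norm concentrates.

Our point is that \textbf{the theorem follows from first moments alone}.
After a ReLU, only half of the filters are active on average.
A vector with few non-zero entries has a large Euclidean norm compared with the sum of its entries, and the expectation of a sum is easy to compute.
This gives the theorem with room to spare.

\subsection{Related work}
\label{sec:related}

Draelos and Carin~\cite{draelos} observed that averaging gradients can lead GradCAM to highlight locations that the model did not use.
The quantitative statement considered here is Theorem~1 of~\cite{tsg}, and we know of no other published proof of it.
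We keep the reduction made there, namely the formula for the GradCAM coefficients and the conditioning on the filters.
After rescaling, what remains to be shown is
\begin{equation}
\label{eq:target}
\E\norm{\zbf^+}_2 \geq \frac{V-20}{2\sqrt{V}}\,,
\end{equation}
where $V$ is the number of filters and $\zbf^+$ is the coordinate-wise positive part of a standard Gaussian vector $\zbf\in\R^V$.
In~\cite{tsg}, this is done by computing the mean and the variance of $Y=\norm{\zbf^+}_2^2$, applying Chebyshev's inequality at the threshold $\E Y/2$, and splitting $\E\sqrt{Y}$ according to this event.
This is the part that we replace.

The same expectation appears in other contexts.
Hanin, Jeong and Rolnick~\cite{hanin} study it asymptotically in their work on length distortion in ReLU networks.
Cosson and Massouli\'e~\cite[Appendix~A.2]{cosson} obtain the lower bound $\sqrt{V/2}-3/\sqrt{V}$, which implies Eq.~\eqref{eq:target} and is sharper than ours for large~$V$.
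They use an estimate for the mean of the chi distribution, followed by estimates for the square root and the inverse square root of a binomial variable.
Two textbook shortcuts are also available.
H\"older's inequality, in the form $\E\sqrt{Y}\geq(\E Y)^{3/2}(\E Y^2)^{-1/2}$, can replace Chebyshev's, but it still needs the fourth moment of a Gaussian.
The triangle inequality gives $\E\norm{\zbf^+}_2\geq\frac12\E\norm{\zbf}_2$, but it leaves the mean of the chi distribution to be estimated.

The argument closest to ours is that of Price and Tanner~\cite{price}, on the growth of trajectories in random networks.
They condition on the number $N$ of active neurons, apply Jensen's inequality to the norm, and finish with $\sqrt{N}\geq N/\sqrt{V}$.
The idea of using first moments on the active coordinates is thus already present in their work.
In our setting, however, their argument gives $\sqrt{V/(2\pi)}$, as does the plain inequality $\E\norm{\zbf^+}_2\geq\norm{\E\zbf^+}_2$, and this falls short of Eq.~\eqref{eq:target} once $V\geq 99$.
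We gain a factor close to $\sqrt{2}$ by counting, for each filter, the \emph{other} active filters.
This leave-one-out device is classical: it is the usual way to size-bias a sum of independent indicators~\cite{arratia}.

\subsection{Organization of the paper}

Section~\ref{sec:description} sets up the problem, states the theorem and explains the idea of the proof.
Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:technical} to~\ref{app:theorem} contain the complete proof, which invokes no result from the works cited above.

\section{Mathematical description}
\label{sec:description}

We recall the network of~\cite{tsg} in Section~\ref{sec:cnn}, compute its GradCAM coefficients in Section~\ref{sec:closed-form}, and bound the expected scores in Section~\ref{sec:analysis}.

\subsection{A simple CNN}
\label{sec:cnn}

We write $[n]=\{1,\ldots,n\}$ and $\sigma=\max(0,\cdot)$.
For matrices, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_2$ are the entry-wise inner product and Euclidean norm.

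The input is an image $\bm{\xi}\in[0,1]^{H\times W}$.
The network has $V$ filters $\Fbf^{(1)},\ldots,\Fbf^{(V)}$ of size $k\times k$.
Setting $(h,w)=(H-k+1,W-k+1)$, its \emph{rectified activation maps} are
\[
\Bbf^{(v)}_{i,j}=\sigma\bigl(\langle\Fbf^{(v)},\bm{\xi}_{i:i+k-1,\,j:j+k-1}\rangle\bigr)\,,
\qquad v\in[V],\ (i,j)\in[h]\times[w]\,.
\]
Let $k'$ be a common divisor of $h$ and $w$, and put $(h',w')=(h/k',w/k')$.
Cut the grid $[h]\times[w]$ into disjoint $k'\times k'$ windows $P_{p,q}$, indexed by their row $p\in[h']$ and their column $q\in[w']$.
Max pooling, followed by one linear layer with weights $\Wbf\in\R^{V\times h'\times w'}$, produces the class score
\begin{equation}
\label{eq:score}
f(\Bbf)=\sum_{v=1}^{V}\sum_{p=1}^{h'}\sum_{q=1}^{w'}\Wbf_{v,p,q}\max_{(i,j)\in P_{p,q}}\Bbf^{(v)}_{i,j}\,.
\end{equation}
This is the case $L=1$ of the model of~\cite{tsg}, which is the case covered by their theorem.\footnote{Their recursive definition of the dense layers formally applies $\sigma$ once more to the pooled values. These are already non-negative, and~\cite{tsg} describes and differentiates the layer as a linear map. We do the same.}

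\subsection{Closed-form expression}
\label{sec:closed-form}

GradCAM gives each activation map a single weight, obtained by averaging a gradient.

\begin{definition}[GradCAM~\cite{selvaraju}]
\label{def:gradcam}
The GradCAM score of a location $(i,j)\in[h]\times[w]$ is
\[
\GC_{i,j}=\sigma\Bigl(\sum_{v=1}^{V}\alpha_v\Bbf^{(v)}_{i,j}\Bigr)\,,
\qquad\text{where}\quad
\alpha_v=\frac{1}{hw}\sum_{i'=1}^{h}\sum_{j'=1}^{w}\frac{\partial f(\Bbf)}{\partial\Bbf^{(v)}_{i',j'}}\,.
\]
\end{definition}

When the maximum of a window is attained once, its gradient is the indicator of the maximizing entry, so its partial derivatives sum to one.
In case of a tie, we follow the convention of~\cite{tsg} and of automatic differentiation: they still sum to one.
How this unit is shared among the tied entries plays no role.

\begin{proposition}[GradCAM coefficients]
\label{prop:alpha}
For every input and every $v\in[V]$,
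\[
\alpha_v=\frac{1}{hw}\sum_{p=1}^{h'}\sum_{q=1}^{w'}\Wbf_{v,p,q}\,.
\]
\end{proposition}

In particular, the coefficients do not depend on the filters.
This formula is the case $L=1$ of Proposition~1 in~\cite{tsg}.
We check it directly in Appendix~\ref{app:alpha}.

\subsection{Theoretical analysis}
\label{sec:analysis}

We now set to zero the weights attached to the lower half of each map, and draw all the other parameters at random.

\begin{theorem}[Expected GradCAM scores of the masked CNN]
\label{th:main}
Fix an image $\bm{\xi}$ and a location $(i,j)\in[h]\times[w]$, and write $\mbf=\bm{\xi}_{i:i+k-1,\,j:j+k-1}$.
Suppose that $h'$ is even and that $\Wbf_{v,p,q}=0$ whenever $p>h'/2$.
Let the other entries of~$\Wbf$ and the entries of the filters be independent $\mathcal{N}(0,\tau^2)$ variables, with $\tau>0$.
Then, for every $V\geq1$,
\begin{equation}
\label{eq:new}
\E\bigl[\GC_{i,j}\bigr]\geq\frac{V}{\sqrt{V+1}}\,\frac{\sqrt{h'w'}}{2\pi}\,\frac{\tau^2}{hw}\norm{\mbf}_2\,.
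\end{equation}
In particular,
\begin{equation}
\label{eq:original}
\E\bigl[\GC_{i,j}\bigr]\geq\frac{V-20}{\sqrt{V}}\sqrt{\frac{h'w'}{16\pi}}\,\frac{\tau^2}{hw}\norm{\mbf}_2\,.
\end{equation}
\end{theorem}

Eq.~\eqref{eq:original}, for $V>20$, is Theorem~1 of~\cite{tsg}.
Eq.~\eqref{eq:new} improves it by a factor of at least $2/\sqrt{\pi}$, and is an equality when $V=1$.
It applies in particular to the rows $i>h/2$, whose activations have no effect on the class score.
Hence \textbf{every non-zero patch behind the wall has a positive expected score, whatever the number of filters.}

Theorem~\ref{th:main} is proved in Appendix~\ref{app:theorem}.
The step that replaces concentration is the following.
If $\bbf=(b_1,\ldots,b_V)$ lists the activations at $(i,j)$, then
\[
\norm{\bbf}_2\geq\sum_{v=1}^{V}\frac{b_v}{\sqrt{1+\#\{u\neq v: b_u>0\}}}\,,
\]
and in each term \textbf{the numerator and the denominator are independent}.
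It is therefore enough to know the mean of one activation and the mean number of active filters.
No variance is computed and no threshold is chosen.
The only Gaussian integral in the proof is the mean of a rectified Gaussian, which the reduction to Eq.~\eqref{eq:target} requires in any case.
The same argument even covers symmetric filters of infinite variance (Remark~\ref{rem:symmetric}).

\section{Conclusion}
\label{sec:conclusion}

We proved the lower bound of Taimeskhanov, Sicre and Garreau by counting active filters.
The proof uses the Cauchy--Schwarz and Jensen inequalities once each, improves the constant, and removes the condition on the number of filters.
Like the original theorem, the result concerns a single linear layer at initialization.
With several dense layers, or after training, the coefficients depend on the filters, and a further argument would be needed.

\appendix

\section{Technical results}
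\label{app:technical}

If $X\sim\mathcal{N}(0,t^2)$ with $t\geq0$, then $\Prob(X>0)\leq1/2$ and
\begin{equation}
\label{eq:relu}
\E[\sigma(X)]=\frac{t}{\sqrt{2\pi}}\int_0^\infty x\,e^{-x^2/2}\,\mathrm{d}x=\frac{t}{\sqrt{2\pi}}\,.
\end{equation}
We allow $t=0$, so that zero patches and zero activations need no separate treatment.

\begin{lemma}[Expected norm of a sparse vector]
\label{lem:sparse}
Let $\bbf=(b_1,\ldots,b_V)$ have independent, non-negative coordinates, with $\Prob(b_v>0)\leq1/2$ for every $v$.
Then
\[
\E\norm{\bbf}_2\geq\sqrt{\frac{2}{V+1}}\,\sum_{v=1}^{V}\E[b_v]\,.
\]
\end{lemma}

\begin{proof}
Let $N_v=1+\#\{u\neq v:b_u>0\}$.
This variable is independent of $b_v$, and $\E[N_v]\leq(V+1)/2$.
Whenever $b_v>0$, it equals the number of non-zero coordinates of~$\bbf$.
The Cauchy--Schwarz inequality on these coordinates thus gives $\sum_v b_vN_v^{-1/2}\leq\norm{\bbf}_2$, which also holds when $\bbf=0$.
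By independence, and then by Jensen's inequality for the convex function $x\mapsto x^{-1/2}$,
\[
\E\norm{\bbf}_2
\geq\sum_{v=1}^{V}\E[b_v]\,\E\bigl[N_v^{-1/2}\bigr]
\geq\sum_{v=1}^{V}\frac{\E[b_v]}{\sqrt{\E[N_v]}}
\geq\sqrt{\frac{2}{V+1}}\,\sum_{v=1}^{V}\E[b_v]\,.
\]
\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:alpha}}
\label{app:alpha}

In Eq.~\eqref{eq:score}, the partial derivatives of each maximum sum to one.
Hence the partial derivatives of $f$ with respect to the entries of $\Bbf^{(v)}$ sum to $\sum_{p,q}\Wbf_{v,p,q}$.
Dividing by $hw$ gives $\alpha_v$.
\qed

\section{Proof of Theorem~\ref{th:main}}
\label{app:theorem}

Write $b_v=\Bbf^{(v)}_{i,j}=\sigma(\langle\Fbf^{(v)},\mbf\rangle)$ and $s=\frac{\tau}{hw}\sqrt{h'w'/2}$.

\paragraph{Averaging over the weights.}
Each map has $h'w'/2$ unmasked weights.
By Proposition~\ref{prop:alpha}, the $\alpha_v$ are therefore i.i.d.\ $\mathcal{N}(0,s^2)$ and independent of $\bbf$.
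Given~$\bbf$, the sum $\sum_v\alpha_vb_v$ has law $\mathcal{N}(0,s^2\norm{\bbf}_2^2)$, so Eq.~\eqref{eq:relu} yields
\begin{equation}
\label{eq:reduction}
\E\bigl[\GC_{i,j}\bigr]=\frac{s}{\sqrt{2\pi}}\,\E\norm{\bbf}_2\,.
\end{equation}

\paragraph{Averaging over the filters.}
The variables $\langle\Fbf^{(v)},\mbf\rangle$ are i.i.d.\ $\mathcal{N}(0,\tau^2\norm{\mbf}_2^2)$.
Thus Lemma~\ref{lem:sparse} applies to $\bbf$, and $\E[b_v]=\tau\norm{\mbf}_2/\sqrt{2\pi}$ by Eq.~\eqref{eq:relu}.
We obtain
\[
\E\bigl[\GC_{i,j}\bigr]
\geq\frac{s}{\sqrt{2\pi}}\sqrt{\frac{2}{V+1}}\;\frac{V\tau\norm{\mbf}_2}{\sqrt{2\pi}}
=\frac{V}{\sqrt{V+1}}\,\frac{\sqrt{h'w'}}{2\pi}\,\frac{\tau^2}{hw}\norm{\mbf}_2\,.
\]
This is Eq.~\eqref{eq:new}, with equality for $V=1$ since $\norm{\bbf}_2=b_1$ in that case.
Eq.~\eqref{eq:original} follows because $V/\sqrt{V+1}\geq\sqrt{V-1}\geq(V-20)/\sqrt{V}$ and $2\pi\leq\sqrt{16\pi}$.
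\qed

\begin{remark}
\label{rem:symmetric}
Keep $\Wbf$ as in Theorem~\ref{th:main}, but assume only that the filters are i.i.d., integrable and independent of $\Wbf$, and that $\Fbf^{(1)}$ and $-\Fbf^{(1)}$ have the same law.
Eq.~\eqref{eq:reduction} is unchanged.
By symmetry, $\Prob(b_v>0)\leq1/2$ and $\E[b_v]=\frac12\E|\langle\Fbf^{(1)},\mbf\rangle|$, so Lemma~\ref{lem:sparse} gives
\[
\E\bigl[\GC_{i,j}\bigr]\geq\frac{V}{\sqrt{V+1}}\sqrt{\frac{h'w'}{8\pi}}\,\frac{\tau}{hw}\,\E\bigl|\langle\Fbf^{(1)},\mbf\rangle\bigr|\,.
\]
\end{remark}

\end{document}
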